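# Is the Entropy of an Attractive Gaussian Graphical Model Easier to Estimate than the Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the entropy per coordinate of a $p$-dimensional Gaussian vector with nonnegative partial correlations. The sample size $n$ may be far smaller than $p$, and no sparsity is assumed. The distribution itself is known to be learnable in symmetrized Stein loss at the rate $\sqrt{\log p/n}$. We show that the difficulty of estimating its entropy depends on the spectrum. If the spectrum is bounded, the minimax rate is $1/n+1/\sqrt{np}$ up to logarithmic factors, for all $n$ and $p$. The estimator applies a cubic correction to a pilot that is accurate in Schatten 4-norm. Its analysis rests on a counting lemma: after the statistically detectable dense parts of a nonnegative matrix are removed, few triangles remain. If the spectrum is unrestricted and $p$ is a sufficiently large power of $n$, the minimax rate is $n^{-1/2}$ up to logarithmic factors, and plug-in maximum likelihood attains it.

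**Keywords:** Entropy estimation, Log-determinant, Attractive Gaussian graphical model, Total positivity, Minimax rate.

## 1 Introduction

The log-determinant of a covariance matrix appears in discriminant analysis, model comparison and the measurement of dependence. For a Gaussian vector it is an affine function of the differential entropy. Cai, Liang and Zhou (2015) determined how well it can be estimated when $p\le n$. When $p>n$ the sample covariance is singular, and the methods available for general covariance matrices need a number of samples that grows polynomially with $p$ (Kong and Valiant, 2017).

Attractive Gaussian graphical models, whose partial correlations are all nonnegative, have become a standard alternative to sparse models. Their maximum likelihood estimator exists with two observations (Slawski and Hein, 2015; Lauritzen, Uhler and Zwiernik, 2019). Soloff, Guntuboyina and Jordan (2020) proved that, when correlations are bounded away from one, it attains the high-dimensional minimax rate $\sqrt{\log p/n}$ in symmetrized Stein loss. A single functional can be much easier to estimate than the whole distribution. To our knowledge, the minimax rate for the entropy of these models has remained open.

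Our contributions are the following.

- For attractive models with bounded spectrum, we construct an estimator with error $\widetilde O(1/n+1/\sqrt{np})$ and prove a matching lower bound. In high dimension, accuracy $\epsilon$ thus takes about $1/\epsilon$ samples.
- For all attractive models, we prove that no estimator improves on plug-in maximum likelihood by more than logarithmic factors once $p\ge n^{17}$. Accuracy $\epsilon$ then takes about $1/\epsilon^2$ samples.
- We prove a triangle counting lemma for nonnegative matrices that have no dense set with a short description.

Section 2 states the problem and discusses earlier work. Section 3 examines the plug-in estimator and introduces our method, whose guarantees are in Section 4. Section 5 concludes. Appendices A and B contain the proofs.

**Notation.** We write $\|A\|_2$ and $\|A\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $|A|$ for the entrywise absolute value. The order $\le$ is entrywise and $\preceq$ is the semidefinite order. For $Q\subseteq[p]^2$, the matrix $1_Q$ is its indicator and $A(Q)=\langle 1_Q,A\rangle$. The letters $c,C$ denote positive universal constants that may change between occurrences.

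## 2 Problem Formulation and Related Work

### 2.1 Attractive Gaussian Graphical Model

**Definition 2.1.** Let $\mathcal M_p$ be the set of positive definite $p\times p$ matrices with nonpositive off-diagonal entries. A covariance matrix $\Sigma$ is *attractive* if $\Sigma^{-1}\in\mathcal M_p$. Let $\mathcal A_p(\infty)$ be the set of all such matrices, and for $2\le\kappa<\infty$ let
$$\mathcal A_p(\kappa)=\{\Sigma\in\mathcal A_p(\infty): I\preceq\Sigma\preceq\kappa I\}.$$

We observe $n$ independent samples from $N(0,\Sigma)$, with sample second-moment matrix $S$. The target is
$$F(\Sigma)=\frac1p\log\det\Sigma .$$
The entropy per coordinate equals $\frac12F(\Sigma)+\frac12\log(2\pi e)$. The minimax error is
$$\mathcal R(n,p,\kappa)=\inf\Big\{\epsilon:\ \exists\hat F\text{ with }\sup_{\Sigma\in\mathcal A_p(\kappa)}\mathbb P\big(|\hat F-F(\Sigma)|>\epsilon\big)\le\tfrac14\Big\}.$$
For finite $\kappa$ we put $\ell=\log(enp\kappa)$.

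### 2.2 Related Work

The closest work is that of Soloff et al. (2020), described above. Pavez (2022) proved high-dimensional consistency in the same loss for Laplacian precision matrices. A bound on that loss by itself controls the error in $F$ only by its square root, and a lower bound for the loss does not transfer to $F$. Kelner, Koehler, Meka and Moitra (2020) learn attractive models under a sparsity assumption. Fan, Rigollet and Wang (2015) estimate quadratic functionals of sparse correlation matrices.

Our proofs draw on several known techniques. Correcting a pilot estimator by a Taylor expansion up to third order is classical in density estimation (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). The obstacle here is that the usual unbiased estimator of the cubic term has standard deviation of order $(p/n)^{3/2}$, while the error we can allow is $p/n$. Our counting lemma uses the duality proof of the dense model theorem (Reingold, Trevisan, Tulsiani and Vadhan, 2008; Gowers, 2010). It replaces one factor at a time, as in the densification method of Conlon, Fox and Zhao (2015). The main lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). A simpler lower bound uses a hidden matching, as Daskalakis, Dikkala and Kamath (2019) did for Ising models.

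## 3 Proposed Method

We first show that the plug-in estimator is nearly optimal over all attractive models. We then construct a faster estimator for bounded spectrum.

### 3.1 Plug-in Estimator

The maximized likelihood gives the estimator
$$\hat F_{\rm ML}=\frac1p\inf_{\Theta\in\mathcal M_p}\{\langle\Theta,S\rangle-\log\det\Theta\}-1 .$$

**Theorem 3.1.** *If $n\ge C\log(2p)$, then for every $\Sigma\in\mathcal A_p(\infty)$, with probability at least $3/4$,*
$$|\hat F_{\rm ML}-F(\Sigma)|\le C\sqrt{\log(2p)/n}.$$

For Laplacian models, the likelihood depends only on empirical squared differences, each of which is a scaled $\chi^2$ variable (Ying, Cardoso and Palomar, 2020). The short proof in Appendix A.2 applies this observation to all $2\times2$ blocks. The next theorem shows that the exponent $1/2$ cannot be improved.

**Theorem 3.2.** *There is a universal $n_0$ such that for $n\ge n_0$, $n^{17}\le p\le e^n$ and $2\le\kappa\le\infty$,*
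$$\mathcal R(n,p,\kappa)\ge c\min\Big\{\frac\kappa n,\ \frac1{\sqrt n\,\log^2n}\Big\}.$$

The proof, in Appendix A.5, compares two sources of correlation. Sparse random graphs lower the entropy in proportion to their sum of squared correlations. Large clusters with correlation $1/n$ can produce the same sum at almost no cost in entropy. Suitable mixtures of the two cannot be told apart.

### 3.2 Proposed Algorithm

Let $\kappa<\infty$. Given a pilot $\bar\Sigma\in\mathcal A_p(\kappa)$, put $\bar\Theta=\bar\Sigma^{-1}$ and $G=\bar\Theta\Sigma-I$. We use the expansion
$$\log\det\Sigma=\log\det\bar\Sigma+\operatorname{tr}G-\tfrac12\operatorname{tr}G^2+\tfrac13\operatorname{tr}G^3+\text{remainder}.\tag{1}$$
We estimate only those terms of $\operatorname{tr}G^3$ that involve a small set $H$ of pairs, chosen from the data. Split the sample into five parts of size $\lfloor n/5\rfloor$.

**The pilot.** For $t=2^j/n\le\kappa$ with $j\ge0$, let $\mathcal N_t$ be a smallest set of symmetric matrices that covers $\mathcal A_p(\kappa)$ to operator-norm radius $t/8$. Each pair $N,N'\in\mathcal N_t$, with eigendecomposition $N-N'=\sum_i\mu_iu_iu_i^\top$, defines a test matrix
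$$T=\sum_{|\mu_i|\ge t/2}\operatorname{sign}(\mu_i)\,u_iu_i^\top .$$
Let $x_t=C\kappa^2p\ell/t^2$, and let $S_0$ be the second-moment matrix of the first part. Choose $\bar\Sigma\in\mathcal A_p(\kappa)$ such that
$$|\langle T,S_0-\bar\Sigma\rangle|\le C\kappa\Big(\sqrt{\operatorname{rank}(T)\,x_t/n}+x_t/n\Big)\tag{2}$$
for all $t$ and all tests. If there is no such matrix, take $\bar\Sigma=I$.

**Sets with short descriptions.** A *basic set* $P\subseteq[p]^2$ is either a rectangle $I\times J$, with weight $w(P)=|I|+|J|$, or a full row or column, with weight $1$. A *threshold set* has the form
$$\Big\{e\in[p]^2:\ \sum_k\sigma_k1_{P_k}(e)>t\Big\},\qquad \sigma_k\in\{\pm1\},\ t\ge0,$$
with basic sets $P_k$. Its weight is $\sum_kw(P_k)$.

The complexity $\operatorname{cx}(Q)$ is the least total weight of threshold sets whose union is $Q$, with $\operatorname{cx}(\emptyset)=0$. It is finite and subadditive under unions. The threshold of a nonempty threshold set can be taken to be an integer smaller than the number of terms. So a set of complexity $h$ is described by $O(h)$ symbols from an alphabet of size $p+O(1)$, and
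$$\#\{Q:\operatorname{cx}(Q)\le h\}\le e^{Ch\ell}.\tag{3}$$

**The search.** Define $B=|\bar\Theta|\Sigma+I$. We have $\Sigma\ge0$ by Lemma A.3, and $|\bar\Theta|=2\operatorname{Diag}(\bar\Theta)-\bar\Theta$ has norm at most $2$. Hence
$$|G|\le B,\qquad\|B\|_2\le3\kappa.\tag{4}$$
With sufficiently large constants $C_1,C_2$, set
$$M=\lceil\ell\rceil+2,\qquad\Lambda=C_1\kappa^2\ell^4/n,\qquad\theta_j=2^jC_2\ell^3\Lambda .$$
If $\theta_0\ge\kappa$, we output $0$. Otherwise let $j_*$ be the least $j$ with $\theta_j\ge\kappa$, so that $1\le j_*\le3\ell$. Define
$$\operatorname{pen}_j(Q)=\frac{\theta_j|Q|+\Lambda\operatorname{cx}(Q)/\theta_j}{M+1}.$$

Divide the second part of the sample into $M$ equal batches, with second-moment matrices $S^{(k)}$. For a set $Q$ with row counts $a_i$ and column counts $b_l$, let
$$Q^{[j]}=\{(i,l)\in Q:\sqrt{a_ib_l}\le48\kappa(M+1)/\theta_j\},\qquad
\hat b_{j,k}(Q)=\langle1_{Q^{[j]}},\,|\bar\Theta|S^{(k)}+I\rangle .$$
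This is an estimate of $B(Q)$.

**Algorithm 1: Cubic-corrected entropy estimation**

1. Compute $\bar\Sigma$ from (2).
2. For each $0\le j<j_*$, start from $H_{j,0}=\emptyset$. For $k=1,\dots,M$, choose $Q_k$ to maximize $\hat b_{j,k}(Q\setminus H_{j,k-1})-k\operatorname{pen}_j(Q)$, and set $H_{j,k}=H_{j,k-1}\cup Q_k$.
3. Put $H=\bigcup_jH_{j,M}$. Let $\mathcal T$ consist of the triples $(i,j,k)$ for which at least one of $(i,j),(j,k),(k,i)$ lies in $H$.
4. From the last three parts form $\hat G^{a}=\bar\Theta S_a-I$ for $a=1,2,3$. Output
$$\hat F=\frac1p\Big[\log\det\bar\Sigma+\operatorname{tr}\hat G^1-\tfrac12\operatorname{tr}(\hat G^1\hat G^2)+\tfrac13\sum_{(i,j,k)\in\mathcal T}\hat G^1_{ij}\hat G^2_{jk}\hat G^3_{ki}\Big].$$

## 4 Theoretical Results

### 4.1 Analysis of Estimation Error

**Theorem 4.1.** *For all $n,p$, finite $\kappa\ge2$ and $\Sigma\in\mathcal A_p(\kappa)$, Algorithm 1 satisfies, with probability at least $3/4$,*
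$$|\hat F-F(\Sigma)|\le C\Big(\frac{\kappa^4\ell^8}n+\frac{\kappa^3}{\sqrt{np}}\Big).$$

Theorem 4.1, proved in Appendix A.3, places no condition on the degrees or on the smallest edge weight. The graph may be complete.

### 4.2 Analysis of Optimality

**Theorem 4.2.** *For all $n,p$ and $\kappa\ge2$, we have $\mathcal R(n,p,\kappa)\ge c\,(1/n+1/\sqrt{np})$.*

The proof is in Appendix A.4. The four theorems together give the two rates.

**Corollary 4.3.** *Up to factors polynomial in $\log(enp)$:*

1. *For fixed finite $\kappa\ge2$ and all $n,p$, $\ \mathcal R(n,p,\kappa)\asymp1/n+1/\sqrt{np}$.*
2. *For $n\ge n_0$ and $n^{17}\le p\le e^{cn}$, and for every $\sqrt n\le\kappa\le\infty$, $\ \mathcal R(n,p,\kappa)\asymp n^{-1/2}$.*

All precision matrices in our lower bounds are diagonally dominant. Both rates therefore also hold for Gaussian free fields, whose precision matrices are grounded graph Laplacians.

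## 5 Conclusions and Discussions

We have determined, up to logarithmic factors, the minimax rate for the entropy of attractive Gaussian models with bounded spectrum, and the high-dimensional rate with unrestricted spectrum. Three questions remain. For intermediate $\kappa$, our bounds $\kappa/n$ and $\kappa^4/n$ do not match. The condition $p\ge n^{17}$ in Theorem 3.2 has not been optimized. Finally, Algorithm 1 uses exhaustive search, and we do not know whether a polynomial-time estimator can beat the exponent $1/2$.

## A Proofs of Theorems

### A.1 Technical Lemmas

The first three lemmas are known. The others are proved in Appendix B.

**Lemma A.1** (Gaussian quadratic forms; Laurent and Massart, 2000). *Let $S$ be computed from $N$ samples of $N(0,\Sigma)$ with $\|\Sigma\|_2\le\kappa$. For any matrix $T$, $\operatorname{Var}\langle T,S\rangle\le2\kappa^2\|T\|_F^2/N$. With probability at least $1-2e^{-x}$,*
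$$|\langle T,S-\Sigma\rangle|\le C\kappa\big(\|T\|_F\sqrt{x/N}+\|T\|_2\,x/N\big).$$

**Lemma A.2** (Batson, Spielman and Srivastava, 2012). *If $\Theta=\sum_ev_ev_e^\top$ with $v_e\in\mathbb R^p$ and $0<\epsilon<1$, there are $s_e\ge0$, at most $Cp/\epsilon^2$ of them nonzero, with $(1-\epsilon)\Theta\preceq\sum_es_ev_ev_e^\top\preceq(1+\epsilon)\Theta$.*

**Lemma A.3** (Berman and Plemmons, 1994; Boman, Chen, Parekh and Toledo, 2005). *If $\Theta\in\mathcal M_p$, then $\Theta^{-1}\ge0$. Moreover $\Theta=\sum_ev_ev_e^\top$, where each $v_e$ has at most two nonzero coordinates.*

Lemmas A.4–A.7 assume $\theta_0<\kappa$.

**Lemma A.4** (Pilot). *With probability at least $0.99$, $\operatorname{tr}(\Sigma-\bar\Sigma)^4\le C\kappa^4\ell^2p/n$.*

**Lemma A.5** (Search). *Given $\bar\Sigma$, with probability at least $0.99$ we have $|H|\le np$ and*
$$B(Q\setminus H)\le\theta_j|Q|+\Lambda\operatorname{cx}(Q)/\theta_j\quad\text{for all }Q\text{ and all }j<j_*.$$

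**Lemma A.6** (Dense model). *Let $B\ge0$ have total mass at most $3\kappa p$. Let $\theta>0$, $\epsilon\ge1/(n\kappa)$ and $0<\eta\le1$. Suppose $B(Q)\le\theta|Q|+\epsilon\operatorname{cx}(Q)$ for all $Q$. Then there is $Z\in[0,4\theta]^{p\times p}$ such that, with $\epsilon'=C\ell^2\epsilon/\eta$, every basic set $P$ satisfies*
$$B(P)\le(1+\eta)Z(P)+\epsilon'w(P),\qquad Z(P)\le(1+\eta)B(P)+\epsilon'w(P).$$

**Lemma A.7** (Counting). *Let $B\ge0$ with $\|B\|_2\le3\kappa$. If $B(Q)\le\theta_j|Q|+\Lambda\operatorname{cx}(Q)/\theta_j$ for all $Q$ and all $j<j_*$, then $\operatorname{tr}B^3\le C\kappa^2\ell^4\Lambda p$.*

The last two lemmas use the assumptions of Theorem 3.2. Let $s$ be the power of two in $[n^4,2n^4)$, and let $N=\lfloor p/(2s)\rfloor$. A *block law* $\nu$ is a permutation-invariant distribution on attractive $s\times s$ correlation matrices $R$ with off-diagonal entries at most $1/2$. Put
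$$m_k(\nu)=\frac1s\,\mathbb E\sum_{i\ne j}R_{ij}^k,\qquad h(\nu)=\frac1s\,\mathbb E\log\det R .$$
The prior $\Pi_\nu$ places $N$ independent blocks from $\nu$ on the diagonal, completes them with an identity block, and permutes the $p$ coordinates uniformly.

View the data as $p$ points in $\mathbb R^n$, one for each coordinate. All densities and $L^1,L^2$ norms below are relative to independent $N(0,I_n)$ points. Let $f^{(j)}$ be the density of $j$ given points of one block, and define the Hoeffding components
$$g_j=\sum_{I\subseteq[j]}(-1)^{j-|I|}f^{(|I|)}(x_I).$$
Shuffle one block with the $p-Ns$ independent points. This gives $q\ge p/2$ points, with density
$$L=\sum_{j=0}^sL_j,\qquad L_j=\frac{\binom sj}{\binom qj}\sum_{J\subseteq[q],\,|J|=j}g_j(x_J).$$
If $f^{(j)}\in L^2$, then $g_j$ is an orthogonal projection of it, and the terms $g_j(x_J)$ are orthogonal. Therefore
$$\|L_j\|_2^2\le(s^2/q)^j\|g_j\|_2^2\le(s^2/q)^j\|f^{(j)}\|_2^2.\tag{5}$$
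Call $\nu$ *admissible* if $\|\sum_{j\ge3}L_j\|_1\le C_0s^3p^{-3/2}$, for a sufficiently large constant $C_0$. The point mass at $I$ is admissible, and so is any mixture of admissible laws.

**Lemma A.8** (Shuffling). *For admissible $\nu,\nu'$, the data laws under $\Pi_\nu$ and $\Pi_{\nu'}$ have total variation distance at most*
$$\sum_{k\ge1}n^{k/2}|m_k(\nu)-m_k(\nu')|+Cn^{-1/2}.$$

**Lemma A.9** (Blocks). *Let $D=\lceil\log n\rceil$ and $r_*=1/(100\sqrt n)$.*

*(a) For $r\in[r_*/(4D^2),r_*]$ there is an admissible law $\nu_r$ with spectrum in $[8/9,10/9]$ and $m_1\le1/9$. For some $a(r)\in[1/40,1/10]$ it satisfies*
$$|m_k-a(r)r^{k-1}|\le(5r)^k\quad(k\ge2),\qquad|h+m_2/2|\le Cr^2 .$$

*(b) Let $b$ divide $s$ and $0\le\rho\le1/n$. Partition $[s]$ uniformly into clusters of size $b$, with correlation $\rho$ within clusters and $0$ between them. This law $\nu_{b,\rho}$ is admissible. It has spectrum in $[1-\rho,1+(b-1)\rho]$, moments $m_k=(b-1)\rho^k$, and $|h|\le2\rho$.*

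### A.2 Proof of Theorem 3.1

Whiten each pair of coordinates, apply Lemma A.1 to its entries, and take a union bound. With probability at least $3/4$, every $v$ with at most two nonzero coordinates satisfies
$$|v^\top(S-\Sigma)v|\le\epsilon\,v^\top\Sigma v,\qquad\epsilon=C\sqrt{\log(2p)/n}\le\tfrac12 .$$
By Lemma A.3, $(1-\epsilon)\langle\Theta,\Sigma\rangle\le\langle\Theta,S\rangle\le(1+\epsilon)\langle\Theta,\Sigma\rangle$ for all $\Theta\in\mathcal M_p$. For $t>0$, the function $\langle\Theta,t\Sigma\rangle-\log\det\Theta$ is minimized at $(t\Sigma)^{-1}\in\mathcal M_p$, with value $p(1+F(\Sigma)+\log t)$. Hence $\log(1-\epsilon)\le\hat F_{\rm ML}-F(\Sigma)\le\log(1+\epsilon)$. ∎

### A.3 Proof of Theorem 4.1

If $\theta_0\ge\kappa$, then $n\le C\kappa\ell^7$, and the claim follows from $0\le F\le\ell$. Otherwise, condition on the first two parts of the sample and assume the events of Lemmas A.4 and A.5.

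*Remainder.* The eigenvalues $g$ of $G$ are those of $\bar\Theta^{1/2}(\Sigma-\bar\Sigma)\bar\Theta^{1/2}$. They satisfy $1+g\ge1/\kappa$, so
$$|\log(1+g)-g+g^2/2-g^3/3|\le C\ell g^4 .$$
Since $\|\bar\Theta\|_2\le1$, Lemma A.4 bounds the remainder in (1) by $C\kappa^4\ell^3p/n$.

*Bias.* Let $G^\circ$ and $B^\circ$ be obtained from $G$ and $B$ by setting the entries in $H$ to zero. The linear and quadratic statistics are unbiased. The cubic statistic has mean $\operatorname{tr}G^3-\operatorname{tr}(G^\circ)^3$. Since $0\le B^\circ\le B$, we have $\|B^\circ\|_2\le3\kappa$. By (4) and Lemmas A.5 and A.7,
$$|\operatorname{tr}(G^\circ)^3|\le\operatorname{tr}(B^\circ)^3\le C\kappa^4\ell^8p/n .$$

*Variance.* The errors $\hat G^a-G$ are independent and centered. By Lemma A.1, each has covariance at most $\sigma^2I$ as a vector in $\mathbb R^{p^2}$, where $\sigma^2=C\kappa^2/n$. A multilinear form in $k$ of them therefore has variance at most $\sigma^{2k}$ times its sum of squared coefficients.

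Expand the cubic statistic in the errors. The sums of squared coefficients are bounded as follows:

- with one error, by $\|B^2\|_F^2\le C\kappa^4p$;
- with two errors, by $p\|B\|_F^2\le C\kappa^2p^2$;
- with three errors, by $|\mathcal T|\le3p|H|\le3np^2$.

Its standard deviation is thus at most $C\kappa^3(\sqrt{p/n}+p/n)$. The other two statistics have variances at most $\sigma^2p$ and $2\sigma^2\|B\|_F^2+\sigma^4p^2$, which obey the same bound. Chebyshev's inequality and division by $p$ finish the proof. ∎

### A.4 Proof of Theorem 4.2

We use the standard testing reduction. Suppose two priors have data laws within total variation distance $1/4$. Suppose also that, with prior probability at least $0.99$ each, they place $F$ in two intervals at distance more than $2\epsilon$. Then $\mathcal R\ge\epsilon$.

First compare $I$ with $(1+t)I$, where $t=1/(2\sqrt{np})$. The Kullback–Leibler divergence is at most $npt^2/4=1/16$. Pinsker's inequality gives the bound $c/\sqrt{np}$. This suffices when $p=1$.

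For $p\ge2$, take two sets of $\lfloor p/2\rfloor$ coordinates and match them uniformly at random. Give matched coordinates correlation $\rho=1/(10\sqrt n)$. This matrix is attractive, and its value of $F$ is at most $-c/n$. We compare it with $I$.

The inner product of the $n$-sample densities of $N(0,I+E)$ and $N(0,I+E')$, relative to $N(0,I)$, is
$$\det(I-EE')^{-n/2}\qquad\text{when }\|E\|_2,\|E'\|_2<1.\tag{6}$$
Let $Y_l$ count the $l$-cycles of a uniform permutation of $\lfloor p/2\rfloor$ elements. Then (6) gives
$$1+\chi^2=\mathbb E\prod_l(1+x_l)^{Y_l},\qquad x_l=(1-\rho^{2l})^{-n}-1\le2n\rho^{2l}.$$
The joint factorial moments of the $Y_l$ are at most those of independent Poisson variables with means $1/l$. Hence $1+\chi^2\le\exp(\sum_lx_l/l)\le1.04$, and the total variation distance is at most $0.1$. Multiplying all the matrices by $10/9$ puts them in $\mathcal A_p(2)$. ∎

### A.5 Proof of Theorem 3.2

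By Theorem 4.2 we may assume $\kappa'=\min\{\kappa,\sqrt n\}\ge200$. We build a signed combination of the laws in Lemma A.9 with total absolute weight at most one. Its positive and negative parts, each completed by mass at $I$, give two admissible laws. Write $\Delta m_k$ and $\Delta h$ for their differences. All $o(\cdot)$ terms are uniform as $n\to\infty$.

*Step 1: random graphs.* Let $\mathcal I=[r_*/(4D^2),r_*]$. For a polynomial $u$ of degree at most $D$, Markov's inequality for polynomials gives
$$\|u'\|_{[0,r_*]}\le2D^2\|u\|_{[0,r_*]}/r_*$$
in the supremum norm. It follows that $\|u\|_{[0,r_*]}\le2\|u\|_{\mathcal I}$ and $|u'(0)|\le4D^2\|u\|_{\mathcal I}/r_*$. By the Hahn–Banach theorem, some signed measure $v$ on $\mathcal I$ of total mass $|v|\le1$ satisfies
$$\int u\,dv=\frac{r_*\,u'(0)}{4D^2}\quad\text{for all such }u .$$

Give $\nu_r$ the signed weight $\omega\,v(dr)/(120a(r))$, where $0<\omega\le1$. The total absolute weight is at most $\omega/3$. By Lemma A.9(a), the contribution to $\Delta m_2$ is
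$$g=(1+o(1))\frac{\omega r_*}{480D^2},$$
and the contribution to $\Delta h$ is $-g/2+o(g)$. Choose the largest $\omega\le1$ with $g\le10^{-4}\kappa'/n$. Then $g\ge c\min\{\kappa'/n,\,r_*/D^2\}$.

For $3\le k\le D+1$, the contribution to $|\Delta m_k|$ is at most $(5r_*)^k$. For larger $k$ it is at most $(5r_*)^k+r_*^{k-1}$. So Step 1 contributes at most $10^{-3}+o(1)$ to $\sum_{k\ge3}n^{k/2}|\Delta m_k|$.

*Step 2: the second moment.* Choose a power of two $b$ with $(b-1)/n\in[\kappa'/10,\kappa'/4]$. Give $\nu_{b,1/n}$ the weight $-gn^2/(b-1)$. Its absolute value is at most $10gn/\kappa'\le10^{-3}$.

This adds $-gn^{2-k}$ to $\Delta m_k$ and so cancels $\Delta m_2$. It adds at most $2g\sqrt n=o(1)$ to the sum over $k\ge3$. It changes $\Delta h$ by at most $20g/\kappa'\le g/10$.

*Step 3: the first moment.* At this point $|\Delta m_1|\le1/27+gn$. Cancel it with $\nu_{s,\rho}$, where $(s-1)\rho=\kappa'/4$. This takes absolute weight less than $1/3$. Since $\rho\le n^{-7/2}$, it adds $o(1)$ to $\sum_{k\ge2}n^{k/2}|\Delta m_k|$ and $o(g)$ to $|\Delta h|$.

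*Conclusion.* By Lemma A.8, the two data laws are within total variation distance $1/4$ for large $n$, while $|\Delta h|\ge g/3$. The blocks occupy at least $p/3$ coordinates, so the prior means of $F$ differ by at least $g/9$. Each block has $|s^{-1}\log\det R|\le1$. Under either prior, the standard deviation of $F$ is therefore at most $N^{-1/2}=o(g)$. After multiplication by $9/8$, all the matrices lie in $\mathcal A_p(\kappa)$. The testing reduction gives $\mathcal R\ge cg$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.4

Apply Lemmas A.3 and A.2 to $\Theta=\Sigma^{-1}$ with $\epsilon=t/(32\kappa)$. This gives $C\kappa^2p/t^2$ rescaled vectors, each with at most two nonzero coordinates and squared norm at most $2$. Round their coordinates to a grid of mesh $e^{-C\ell}$. The resulting matrix lies between $(1-2\epsilon)\Theta$ and $(1+2\epsilon)\Theta$, so its inverse is within $t/8$ of $\Sigma$. Hence $\log|\mathcal N_t|\le C\kappa^2p\ell/t^2$.

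By Lemma A.1 and a union bound, $\Sigma$ satisfies (2) with probability at least $0.99$. Assume this, and put $\Gamma=\Sigma-\bar\Sigma$.

Take $N,N'\in\mathcal N_t$ within $t/8$ of $\Sigma,\bar\Sigma$ respectively, and let their test $T$ have rank $r$. By Weyl's inequality, at most $r$ eigenvalues of $\Gamma$ have absolute value at least $t$. Moreover,
$$rt/4\le\langle T,\Gamma\rangle\le C\kappa\big(\sqrt{rx_t/n}+x_t/n\big).$$
Since $t\le\kappa$, this gives $r\le C\kappa^4p\ell/(nt^4)$. Now sum $(2t)^4r$ over the $O(\ell)$ values of $t$. Eigenvalues smaller than $1/n$ in absolute value add at most $p/n^4$. ∎

### B.2 Proof of Lemma A.5

Fix $j$. Put $\theta=\theta_j/(M+1)$ and $\rho=48\kappa/\theta$. For a fixed $Q$, the definition of $Q^{[j]}$ and Cauchy–Schwarz give
$$\sum_{(i,l)\in Q^{[j]}}|x_iy_l|\le\rho\sum_{(i,l)\in Q}\frac{|x_i|}{\sqrt{a_i}}\frac{|y_l|}{\sqrt{b_l}}\le\rho\|x\|\|y\|.$$
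Thus $\|1_{Q^{[j]}}\|_2\le\rho$. The discarded mass satisfies
$$B(Q\setminus Q^{[j]})\le\rho^{-1}\sum_{i,l}B_{il}\sqrt{a_ib_l}\le3\kappa|Q|/\rho=\theta|Q|/16 .$$
By Lemma A.1 and the arithmetic–geometric mean inequality, with probability at least $1-2e^{-x}$,
$$|\hat b_{j,k}(Q)-B(Q)|\le\theta|Q|/8+C\kappa^2Mx/(n\theta).$$

The set $H_{j,k-1}$ is independent of batch $k$. Apply the last bound to $Q\setminus H_{j,k-1}$ with $x=C\ell\operatorname{cx}(Q)$, and take a union bound using (3). For large $C_1$, with probability at least $0.99$,
$$|\hat b_{j,k}(Q\setminus H_{j,k-1})-B(Q\setminus H_{j,k-1})|\le\operatorname{pen}_j(Q)/8\quad\text{for all }j,k,Q .$$

Drop the index $j$. Compare the maximizer $Q_k$ first with $\emptyset$ and then with $Q_k\cup Q$. Subadditivity of the penalty gives
$$B(Q_k\setminus H_{k-1})\ge(k-\tfrac18)\operatorname{pen}(Q_k),\tag{7}$$
$$B(Q\setminus H_k)\le(k+\tfrac18)\operatorname{pen}(Q)+\tfrac14\operatorname{pen}(Q_k).\tag{8}$$
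Take $Q=Q_{k+1}$ in (8) and use (7) at step $k+1$. This shows $\operatorname{pen}(Q_{k+1})\le\operatorname{pen}(Q_k)/3$.

The total mass of $B$ is at most $3\kappa p$, so (7) gives $\operatorname{pen}(Q_1)\le4\kappa p$. Every nonempty set has penalty at least $\theta\ge1/n$, so the choice of $M$ forces $Q_M=\emptyset$. Then (8) gives $B(Q\setminus H_M)\le(M+1)\operatorname{pen}(Q)$, which is the claimed inequality. It persists when $H_M$ is enlarged to $H$, because $B\ge0$.

Finally, $|H_{j,M}|\le\sum_k\operatorname{pen}(Q_k)/\theta\le6\kappa p(M+1)/\theta_j$. Summing over $j$ gives $|H|\le np$. ∎

### B.3 Proof of Lemma A.6

Suppose no such $Z$ exists. By the minimax theorem, one convex combination of the constraints is violated by every $Z\in[0,4\theta]^{p\times p}$. Let $\alpha_P$ and $\beta_P$ be its coefficients on the first and second families, and put
$$T=\sum_P\alpha_P1_P,\qquad U=\sum_P\beta_P1_P,\qquad W=\sum_P(\alpha_P+\beta_P)w(P)\ge1 .$$
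Let $V_-=T-(1+\eta)U$ and $V_+=(1+\eta)T-U$. Choosing $Z=4\theta\,1_{\{V_+>0\}}$ gives
$$\langle V_-,B\rangle>4\theta\sum_e\max\{V_+(e),0\}+\epsilon'W.\tag{9}$$

Fix $0<\tau\le1$ and let $\delta=c\eta\tau/\ell$. Form $\tilde T$ by replacing each $\alpha_P$ with $\delta$ times an independent Poisson variable of mean $\alpha_P/\delta$. Form $\tilde U$ from the $\beta_P$ in the same way.

A Poisson variable of mean $\mu$ deviates from $\mu$ by more than $\eta\mu/4+Cx/\eta$ with probability at most $2e^{-x}$. So with probability at least $3/4$, entrywise,
$$|\tilde T-T|\le\eta T/4+\tau/8,\qquad|\tilde U-U|\le\eta U/4+\tau/8 .$$
With probability at least $1/2$, the sampled basic sets have total weight at most $2W/\delta$, counted with multiplicity. Fix an outcome with both properties, and let $Q_\tau=\{\tilde T-\tilde U>\tau/2\}$. Since $(1-\eta/4)(1+\eta)\ge1+\eta/4$, we obtain
$$\{V_->\tau\}\subseteq Q_\tau\subseteq\{V_+>\tau/4\},\qquad\operatorname{cx}(Q_\tau)\le C\ell W/(\eta\tau).$$
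The hypothesis on $B$ then gives
$$B(\{V_->\tau\})\le\theta\,|\{V_+>\tau/4\}|+C\epsilon\ell W/(\eta\tau).$$

We have $V_-\le1$. Integrate over $\tau\in[\tau_0,1]$, where $\tau_0=1/(3n\kappa^2p)$. The range $\tau<\tau_0$ contributes at most $3\kappa p\tau_0\le\epsilon$. Hence
$$\langle V_-,B\rangle\le4\theta\sum_e\max\{V_+(e),0\}+C\ell^2\epsilon W/\eta .$$
This contradicts (9) when the constant in $\epsilon'$ is large enough. ∎

### B.4 Proof of Lemma A.7

Let $\eta=1/j_*$. For $j<j_*$, apply Lemma A.6 with $\theta=\theta_j$ and $\epsilon=\Lambda/\theta_j$ to obtain $Z_j$. For large $C_2$, its additive error parameter $\epsilon'$ is at most $2^{-j}$. Set $Z_{j_*}=B$, whose entries are at most $3\kappa\le4\theta_{j_*}$.

Rows and columns are basic sets. Each row or column sum of $Z_j$ is therefore at most one plus twice the corresponding sum of $B$. So the vectors of row sums and column sums have Euclidean norm at most $7\kappa\sqrt p$, and $Z_j$ has total mass at most $7\kappa p$. In particular,
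$$\operatorname{tr}Z_0^3\le4\theta_0\,\mathbf 1^\top Z_0^2\mathbf 1\le C\theta_0\kappa^2p.\tag{10}$$

Comparing both models with $B$ shows that every rectangle $P$ satisfies
$$Z_j(P)\le(1+\eta)^2Z_{j-1}(P)+5\cdot2^{-j}w(P).\tag{11}$$
For $u,v\in[0,4\theta_j]^p$ and any matrix $Z$,
$$v^\top Zu=\int_0^{4\theta_j}\!\!\int_0^{4\theta_j}Z\big(\{v>x\}\times\{u>y\}\big)\,dx\,dy .$$
The integral of the weights of these rectangles is at most $4\theta_j(\|u\|_1+\|v\|_1)$.

Let $U,V\in\{Z_j,Z_{j-1}\}$. Take $u$ to be the $k$th column of $U$ and $v$ the $k$th row of $V$, apply (11), and sum over $k$. Since $2^{-j}\theta_j=\theta_0$,
$$\operatorname{tr}(UVZ_j)\le(1+\eta)^2\operatorname{tr}(UVZ_{j-1})+280\,\theta_0\kappa p .$$
Three applications and cyclicity of the trace give
$$\operatorname{tr}Z_j^3\le(1+\eta)^6\operatorname{tr}Z_{j-1}^3+C\theta_0\kappa p .$$
Iterate from $j=j_*$ down to $1$, using $(1+\eta)^{6j_*}\le e^6$ and (10). We get $\operatorname{tr}B^3\le C\theta_0p(\kappa^2+\ell\kappa)\le C\kappa^2\ell^4\Lambda p$. ∎

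### B.5 Proof of Lemma A.8

Change the $N$ blocks from $\nu$ to $\nu'$ one at a time. Appending the other $N-1$ blocks and reshuffling is a Markov kernel. So each change costs at most $\frac12\|L-L'\|_1$ in total variation.

Every single point is $N(0,I_n)$, so $L_0=L_0'$ and $L_1=L_1'=0$. By (6), the pair densities with correlations $\rho$ and $\rho'$ have inner product
$$(1-\rho\rho')^{-n}=\sum_k\binom{n+k-1}k(\rho\rho')^k .$$
The binomial coefficient is at most $n^k$. Hence
$$\|g_2-g_2'\|_2\le\frac1{s-1}\sum_{k\ge1}n^{k/2}|m_k(\nu)-m_k(\nu')| .$$
As in (5), $N\|L_2-L_2'\|_1\le N(s^2/q)\|g_2-g_2'\|_2\le s\|g_2-g_2'\|_2$. By admissibility, the higher orders contribute at most $CNs^3p^{-3/2}\le Cs^2/\sqrt p\le Cn^{-1/2}$. ∎

### B.6 Proof of Lemma A.9

By (5), a law is admissible if $\|f^{(j)}\|_2^2\le C^j$ for all $j$.

**(a)** Let $d=1/(20r)$, so that $5\sqrt n\le d\le C\sqrt n\log^2n$. Let $A$ be the adjacency matrix of an Erdős–Rényi graph on $[s]$ with edge probability $d/s$. Condition on the following event: all degrees lie in $[d/2,2d]$, and any two distinct vertices have at most two common neighbors. It has probability at least $1/2$, by Chernoff's bound and because $d^6/s\to0$.

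Let $R=I+E$ be the correlation matrix of $V=(I-rA)^{-1}$. It is attractive. The matrix $V$ is nonnegative, with row sums at most $10/9$ and diagonal entries at least $1$. So $E\ge0$ has row sums at most $1/9$. This gives the claims on the spectrum and on $m_1$.

Use $V=I+rA+r^2VA^2$ and $A^2\le2dI+2\,\mathbf 1\mathbf 1^\top$. These give
$$I+rA\le V\le\frac{I+rA+3r^2\,\mathbf 1\mathbf 1^\top}{1-r/10}.$$
It follows that
$$|E_{ij}-rA_{ij}|\le5r^2,\qquad(E^2)_{ij}\le4r^2\ \ (i\ne j),\qquad(E^2)_{ii}\le r.\tag{12}$$

*Moments and entropy.* Let $a(r)$ be $r$ times the expected degree. The edges contribute $a(r)r^{k-1}$ to $m_k$, up to an error of $k(2r)^k/2$. The non-edges contribute at most $(5r^2)^{k-1}/9$. This proves the moment bound. Since $E$ has zero diagonal, (12) also gives $0\le\operatorname{tr}E^3\le4r^2s$ and $\operatorname{tr}E^4\le5r^2s$. Expanding $\log\det(I+E)$ gives the bound on $h$.

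*Admissibility.* Let $X,X'$ be the leading $j\times j$ submatrices of two independent copies of $E$. Let $Y$ count the edges on $[j]$ common to the two graphs. As $\|XX'\|_2\le1/81$, the power series of the logarithm and (12) give
$$-\log\det(I-XX')\le\langle X,X'\rangle+\langle X^2,X'^2\rangle\le r^2(2Y+7j).$$
By (6) and $nr^2\le1$, we have $\|f^{(j)}\|_2^2\le e^{4j}\,\mathbb Ee^Y$. Removing the two conditionings costs a factor of at most $4$. Therefore $\mathbb Ee^Y\le4\exp(j^2d^2/s^2)\le4e^j$, as required.

**(b)** The inverse of a positive equicorrelation matrix has negative off-diagonal entries, so the law is attractive. The eigenvalues are $1-\rho$ and $1+(b-1)\rho$. The formula for $m_k$ is immediate, and $\log(1-\rho)\le h\le0$.

For admissibility, write each point as $\sqrt\rho\,z+\sqrt{1-\rho}\,\xi$. Here $z\sim N(0,I_n)$ is shared by its cluster, and $\xi\sim N(0,I_n)$ is its own. Given the centers $z$ and the partition, the points are independent. The density of one point has squared norm
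$$(1-\rho^2)^{-n/2}\exp\big(\rho\|z\|^2/(1+\rho)\big)\le a:=2\max_ze^{\|z\|^2/n}.$$
By convexity, the density conditional on the centers alone satisfies $\|f^{(j)}\|_2^2\le a^j$.

If all centers have $\|z\|^2\le20n$, then $a\le C$, and (5) gives $\|\sum_{j\ge3}L_j\|_1\le Cs^3p^{-3/2}$. Otherwise we use
$$\Big\|\sum_{j\ge3}L_j\Big\|_1\le\|L\|_1+\sum_{j\le2}\|L_j\|_1\le4a .$$
Since $\mathbb Ee^{\|z\|^2/4}=2^{n/2}$, this case contributes in expectation at most
$$8s\,\mathbb E\big[e^{\|z\|^2/n};\ \|z\|^2>20n\big]\le8s\,e^{20-4n}\le Csp^{-4}.$$
The $L_j$ are linear in the density, so averaging over the centers completes the proof. ∎
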